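\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}

\begin{document}
\title{Sharp global convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which stationary point of a cardinality-constrained problem with convex data is reached if the Karush-Kuhn-Tucker points of its Scholtes-type regularization are traced from large parameter values down to zero. We give an explicit condition under which it is the global minimizer. For separable objective functions the selected support is found in closed form. In the case of $\sum_i q_i(x_i-a_i)^2$ it is determined by the largest values of $q_i|a_i|^3$, whereas the optimal one is determined by those of $q_ia_i^2$. For quadratic objective functions with condition number $\kappa$ and sparsity $s$, we find the factor by which the optimal support must be separated in order to be reached. Regardless of the dimension, it is asymptotically equal to $(\kappa-1)s/(2\sqrt{s+\kappa-1})$. In particular, it is unbounded in $s$ for every $\kappa>1$.
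\end{abstract}

\section{Introduction}

The regularization of Scholtes \cite{scholtes} replaces a problem with combinatorial constraints by nonlinear programs depending on a parameter $t>0$. It is used as a homotopy: one starts with a large $t$, where the problem is easy, and follows Karush-Kuhn-Tucker (KKT) points while $t$ decreases. Its convergence theory, however, describes the last stage of this process, where $t$ is already small.

We look at the whole process for cardinality-constrained optimization problems
\[
\mbox{CCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s,
\]
where $\|x\|_0$ is the number of nonzero entries of $x\in\R^n$ and $1\le s\le n-1$. Based on the continuous reformulation from \cite{burdakov}, their Scholtes-type regularization is
\[
\begin{array}{rl}
\displaystyle\mathcal S(t):\quad\min_{x,y}\ f(x)+c^Ty\quad\mbox{s.\,t.}
& h(x)=0,\quad g(x)\ge0,\quad \displaystyle\sum_{i=1}^n y_i\ge n-s,\\
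& -t\le x_iy_i\le t,\quad 0\le y_i\le 1+\varepsilon,\quad i=1,\dots,n,
\end{array}
\]
with $c\ge0$ and $0\le\varepsilon\le\frac1{n-s}$. The case $c=0$, $\varepsilon=0$ is the method of \cite{branda,bucher}, where stationarity of limit points and local convergence near minimizers are shown. A recent convergence result for more general regularizations is given in \cite{broesamle}. L\"ammel and Shikhman \cite{global,extended} take $\varepsilon>0$ and a vector $c$ with positive, pairwise different entries. For small $t$, they attach to each nondegenerate T-stationary point of the limiting problem, under a generic condition on its multipliers, a branch of KKT points of $\mathcal S(t)$ with the same index. Their work \cite{stability} does the same for complementarity constraints.

These branches are numerous. If $f$ is a generic strictly convex quadratic function and $h,g$ are absent, then $\binom ns$ of them consist of minimizers, and the others of saddle points. For large $t$, in contrast, all KKT points share the same $x$-part. Which of the branches from \cite{extended} is connected to this starting point? When is it the branch of the global minimizer? To our knowledge, these questions have not been addressed.

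Our answers rest on a condition which does not involve $t$. In the simplest setting, it says that at every KKT point the largest of the numbers $x_i^2|\partial_if(x)|$ occurs at least $s+1$ times. From here we obtain the following results, valid for all sufficiently small $c$, including $c=0$, and for all $\varepsilon$ as above.
\begin{itemize}
\item For convex data, the global minimizer is the only possible limit if its nonzero entries exceed the size of a lower level set by the factor $1+(s/4)^{1/4}$ (Theorem \ref{thm:convex}). The exponent $1/4$ cannot be lowered.
\item For separable $f$, the selected support is given by an explicit ranking, which differs from the optimal one (Theorem \ref{thm:separable}).
\item Let $f$ be quadratic with condition number $\kappa$, and put
\begin{equation}\label{eq:theta}
\Theta=\frac{(\kappa-1)\,s}{2\sqrt{s+\kappa-1}}.
\end{equation}
Suppose that deleting any one variable of the optimal support costs at least $\gamma$ times as much as deleting all variables outside of it. The global minimizer is reached if $\gamma\ge(1+(1+\Theta)^{1/4})^4$, and it can be missed for every $1<\gamma<\Theta$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The ratio of these bounds tends to one as $\Theta\to\infty$.
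\end{itemize}
Global guarantees are known for other approaches to sparsity, such as backward elimination \cite{couvreur}, the Lasso \cite{zhao}, and paths of concave penalties \cite{zhang,wang}. They do not cover $\mathcal S(t)$, which leaves small entries of $x$ unrestricted.

Section 2 introduces the Scholtes path and a parameter-free set which confines it. The convergence results and their sharpness are the subject of Section 3.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $e$ for the vector of ones, and $\preceq$ for the semidefinite order. Index sets used as subscripts select subvectors and submatrices. Throughout, $I$ is a set of $s$ indices and $J$ is its complement.

\section{Scholtes path}

We assume that $f$ is strictly convex, the components $h_p$ of $h$ are affine, the components $g_q$ of $g$ are concave, and all are twice continuously differentiable. Let $C=\{x\mid h(x)=0,\ g(x)\ge0\}$. We also assume that the problem of minimizing $f$ over $C$ has a KKT point $a$. Then $a$ is its unique minimizer, and the lower level sets of $f$ in $C$ are compact. We put
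\[
Y=\{y\in[0,1+\varepsilon]^n\mid e^Ty\ge n-s\}.
\]

Let $\lambda_p$ be the multipliers of $h_p(x)=0$. Let $\mu_{1,q}$, $\mu_{2,i}$, $\mu_3$, $\nu_i$, $\eta_i$ be those of $g_q(x)\ge0$, $y_i\le1+\varepsilon$, $e^Ty\ge n-s$, $y_i\ge0$, $|x_i|y_i\le t$, respectively. The latter are nonnegative and vanish for inactive constraints. With
\[
\varphi=-\nabla f(x)+\sum_p\lambda_p\nabla h_p(x)+\sum_q\mu_{1,q}\nabla g_q(x),
\]
the KKT conditions for $\mathcal S(t)$ read
\begin{equation}\label{eq:kkt}
\varphi_i=\eta_iy_i\operatorname{sgn}(x_i),\qquad c_i+\eta_i|x_i|=\mu_3-\mu_{2,i}+\nu_i,\qquad i=1,\dots,n.
\end{equation}
By convexity, the first group of equations implies that $x$ minimizes $f$ over $\{x'\in C\mid |x'_i|y_i\le t \mbox{ for all } i\}$. Hence, for $t>2\|a\|_\infty$ the KKT points are exactly the pairs $(a,y)$ where $y$ minimizes $c^Ty$ over $Y$. The corresponding triples $(t,a,y)$ form a connected set.

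\begin{definition}[Scholtes path]
Consider the set of all $(t,x,y)$ such that $t>0$ and $(x,y)$ is a KKT point of $\mathcal S(t)$. Its connected component containing the triples with $t>2\|a\|_\infty$ is called the Scholtes path. A point $\bar x$ is an end point if $x^k\to\bar x$ for some $(t_k,x^k,y^k)$ on the path with $t_k\to0$.
\end{definition}

This is the set traced by pathfollowing methods, cf.\ \cite{guddat}. It may turn, branch, and contain saddle points. End points are feasible for CCOP. Indeed, $\bar x_i\bar y_i=0$ holds for all $i$ with some $\bar y\in Y$, and $\bar y$ has at least $n-s$ positive entries since $(n-s-1)(1+\varepsilon)<n-s$.

\begin{lemma}[Scores]\label{lem:scores}
Let $(x,y)$ be a KKT point of $\mathcal S(t)$, and call $\omega_i=x_i^2|\varphi_i|$ the score of $i$. Then $\omega_i=t\eta_i|x_i|$ and $x_i\varphi_i\ge0$. Moreover, for every set $J$ of $n-s$ indices and every $i$,
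\begin{equation}\label{eq:scores}
\omega_i\le\max_{j\in J}\omega_j+\min\{t,2|x_i|\}\,\|c\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:kkt}, since $\eta_i>0$ implies $|x_i|y_i=t$. For \eqref{eq:scores} we may assume $\omega_i>0$ and $i\notin J$. Then $y_i>0$, $\nu_i=0$, and $t=|x_i|y_i\le2|x_i|$. From \eqref{eq:kkt} and $c_i\ge0$ we get $\omega_i\le t\mu_3$. Thus, $\mu_3>0$ and $e^Ty=n-s$. As $y_i>0$, some $j\in J$ has $y_j<1$. For this index $\mu_{2,j}=0$, so that $t\mu_3\le\omega_j+tc_j$.
\end{proof}

Example \ref{ex:many} shows that the picture from \cite{extended} does not extend to intermediate $t$, even for the simplest data.

\begin{example}[Spurious minimizers]\label{ex:many}
Let $f(x)=\frac12\|x-e\|^2$, $s=1$, $c=0$, $\varepsilon=0$, and let $h,g$ be absent. CCOP has $n$ local minimizers. Choose $t$ by $\frac1t=\frac32+\frac5{2n}$. For a set $F$ of $k\ge2$ indices put $\beta=\frac k{k-1}$ and
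\[
(x_i,y_i)=(t\beta,1/\beta),\ i\in F,\qquad (x_i,y_i)=(t,1),\ i\notin F.
\]
This point is feasible, and the active gradients are linearly independent. By \eqref{eq:kkt}, it is a strictly complementary KKT point if the scores in $F$ exceed the others, which means $\frac1t>\beta+\frac1{\beta+1}$. A tangent vector is determined by its $x$-part $d$, which vanishes outside $F$. The Hessian of the Lagrange function takes the value $(3-\frac2{t\beta})\|d\|^2$ on it. Hence, we have a nondegenerate minimizer if
\[
\frac32+\frac1{k-1}\le\frac1t<\frac32+\frac3{2(k-1)},
\]
that is, if $0.4n\le k-1<0.6n$. Thus, $\mathcal S(t)$ has at least $(1-o(1))2^n$ local minimizers. \qed
\end{example}

For the rest of this section $h$ and $g$ are absent. Then $\varphi=-\nabla f(x)$ and $\omega$ are continuous functions of $x$.

\begin{lemma}[Existence of end points]\label{lem:exist}
If $h,g$ are absent, the Scholtes path contains a KKT point for every $t>0$, and it has an end point.
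\end{lemma}

\begin{proof}
For $t>0$ and $y\in Y$, let $x(t,y)$ minimize $f$ subject to $|x_i|y_i\le t$ for all $i$. This point lies in $\{f\le f(0)\}\subset[-R,R]^n$ for some $R>0$. So the constraints may be replaced by $|x_i|\le\min\{R,t/y_i\}$, and $x(t,y)$ is continuous by strict convexity. In view of \eqref{eq:kkt} and $\omega_i=t\eta_i|x_i|$, a pair $(x,y)$ is a KKT point if and only if $x=x(t,y)$ and $y$ minimizes the linear function with gradient $tc+\omega(x)$ over $Y$. The latter says that $y$ is a fixed point of
\[
\Phi(t,y)=\operatorname{proj}_Y\bigl(y-tc-\omega(x(t,y))\bigr).
\]
Browder's theorem \cite{browder} states that for a compact convex set $Y$ and a continuous map $\Phi:[t',t'']\times Y\to Y$, the set $\{(t,y)\mid\Phi(t,y)=y\}$ has a connected subset meeting both $t=t'$ and $t=t''$. We apply it with $t''>2\|a\|_\infty$ and arbitrarily small $t'>0$. Since $x(t,y)$ is bounded, an end point exists.
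\end{proof}

\begin{definition}[Balanced point]
A point $x$ is balanced if $x_i\varphi_i\ge0$ for all $i$, and the maximal score $\Lambda=\max_i\omega_i$ is attained by at least $s+1$ indices. The set of balanced points is denoted by $\mathcal B$.
\end{definition}

The second condition says that every set of $n-s$ indices contains one with score $\Lambda$. Note that $a\in\mathcal B$.

\begin{lemma}[Trapping]\label{lem:trap}
Let $h,g$ be absent, and let $\mathcal C$ be an open and closed subset of $\mathcal B$ with $a\in\mathcal C$. Then, for all sufficiently small $c$, every end point lies in $\mathcal C$ and has $\Lambda=0$.
\end{lemma}

\begin{proof}
For $\delta\ge0$, let $\mathcal B_\delta$ consist of all $x$ with $x_i\varphi_i\ge0$ for all $i$ and $\Lambda\le\max_{j\in J}\omega_j+\delta$ whenever $|J|=n-s$. Such points satisfy $f(x)\le f(0)-x^T\varphi\le f(0)$. So the sets $\mathcal B_\delta$ are compact, and they decrease to $\mathcal B_0=\mathcal B$ as $\delta\downarrow0$. Take disjoint open neighborhoods $U$ and $U'$ of the compact sets $\mathcal C$ and $\mathcal B\setminus\mathcal C$, and take $\delta>0$ with $\mathcal B_\delta\subset U\cup U'$.

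Let $2R\|c\|_\infty\le\delta$, with $R$ as in the preceding proof. By Lemma \ref{lem:scores}, the $x$-parts of all KKT points lie in $\mathcal B_\delta$. Those on the path form a connected set containing $a$, so they lie in $U$. They also lie in $\mathcal B_{t\|c\|_\infty}$. Hence, every end point is in $\mathcal B\setminus U'=\mathcal C$. It has at least $n-s$ vanishing entries, whose scores vanish, and therefore $\Lambda=0$.
\end{proof}

\section{Global convergence}

We begin with general convex data. Besides the path, Theorem \ref{thm:convex} covers implementations which jump from one KKT point to another, provided that $f$ increases only a little per step.

\begin{theorem}[Convex data]\label{thm:convex}
Let $\bar x$ be a global minimizer of CCOP whose support $I$ has $s$ elements. Suppose that $\|x-\bar x\|\le\rho$ for all $x\in C$ with $f(x)\le f(\bar x)$, and that
\begin{equation}\label{eq:radius}
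\bigl(1+(s/4)^{1/4}\bigr)\rho<\min_{i\in I}|\bar x_i|.
\end{equation}
Then there is $\delta>0$ such that for all sufficiently small $c$:

a) the Scholtes path has no end point other than $\bar x$;

b) if $(x^k,y^k)$ are KKT points of $\mathcal S(t_k)$ with $t_k\to0$, $x^0=a$, and $f(x^{k+1})\le f(x^k)+\delta$ for all $k$, then $x^k\to\bar x$.
\end{theorem}

\begin{proof}
We enlarge $\rho$ slightly, keeping \eqref{eq:radius}. By compactness, there is $\delta>0$ such that $\|x-\bar x\|\le\rho$ on $L=\{x\in C\mid f(x)\le f(\bar x)+2\delta\}$. On $L$ we thus have $x_i^2>\frac12\sqrt s\,\rho^2$ for $i\in I$.

Let $(x,y)$ be a KKT point of $\mathcal S(t)$ with $x\in L$. Put $d=x-\bar x$, and let $j$ have the largest score in $J$. Since $d_J=x_J$,
\begin{equation}\label{eq:star}
|x_j|\sum_{i\in I}\frac{|d_i|}{x_i^2}\le\frac{2\|d_J\|\,\|d_I\|}{\rho^2}\le1.
\end{equation}
We have $\nabla h_p(x)^Td=0$, and $\nabla g_q(x)^Td\le0$ for active $g_q$. Therefore, Lemma \ref{lem:scores} and \eqref{eq:star} give
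\begin{align*}
f(x)-f(\bar x)\le\nabla f(x)^Td\le-\varphi^Td
&\le-|x_j\varphi_j|+\sum_{i\in I}\omega_i\frac{|d_i|}{x_i^2}\\
&\le\|c\|_\infty\sum_{i\in I}\min\{t,2|x_i|\}\frac{|d_i|}{x_i^2}.
\end{align*}
Hence, with a constant $K$ independent of $x$, $t$, and $c$,
\begin{equation}\label{eq:band}
f(x)\le f(\bar x)+K\|c\|_\infty\min\{t,1\}.
\end{equation}

Let $K\|c\|_\infty\le\delta$. Then no KKT point of any $\mathcal S(t)$ has $f(x)-f(\bar x)\in(\delta,2\delta]$. Since $f(a)\le f(\bar x)$, the path stays in $L$ by connectedness, and the sequence in b) does so by induction. Any of their accumulation points for $t\to0$ is feasible for CCOP and lies in $L$, so its support is $I$. By \eqref{eq:band}, it minimizes $f$ over the convex set $\{x\in C\mid x_J=0\}$. Thus, it equals $\bar x$.
\end{proof}

\begin{corollary}[Gap between optimal values]\label{cor:gap}
Let $h,g$ be absent, and let $\alpha\Id\preceq D^2f\preceq\kappa\alpha\Id$ for some $\alpha>0$. Put $v_k=\min\{f(x)-f(a)\mid\|x\|_0\le k\}$. If $v_{s-1}>13\kappa\sqrt s\,v_s$, then the conclusions of Theorem \ref{thm:convex} hold.
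\end{corollary}

\begin{proof}
A global minimizer $\bar x$ has $s$ nonzero entries. The set $\{f\le f(\bar x)\}$ lies in the ball of radius $\sqrt{2v_s/\alpha}$ around $a$, so we may take $\rho^2=8v_s/\alpha$. For $i\in I$ we have $\partial_if(\bar x)=0$. Evaluating $f$ at $\bar x-\bar x_ie_i$ yields $v_{s-1}\le v_s+\frac12\kappa\alpha\bar x_i^2$. Consequently,
\[
\bar x_i^2>24\sqrt s\,v_s/\alpha=3\sqrt s\,\rho^2\ge\bigl(1+(s/4)^{1/4}\bigr)^2\rho^2.\qedhere
\]
\end{proof}

From now on $h$ and $g$ are absent. In the separable case the end point can be identified, whether it is optimal or not.

\begin{theorem}[Separable data]\label{thm:separable}
Let $f(x)=\sum_if_i(x_i)$ and
\[
\omega_i^*=\max\left\{\xi^2|f_i'(\xi)|\ \middle|\ \xi\mbox{ between }0\mbox{ and }a_i\right\}.
\]
If $\min_{i\in I}\omega_i^*>\max_{j\in J}\omega_j^*$, then, for all sufficiently small $c$, the only end point is given by $x_I=a_I$, $x_J=0$.
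\end{theorem}

\begin{proof}
Let the maximum $\omega_i^*$ be attained at $\xi_i$. At a balanced point, each $x_i$ lies between $0$ and $a_i$, and so $\Lambda\le\max_{j\in J}\omega_j^*$. Hence, $|x_i|\ne|\xi_i|$ for $i\in I$. The set
\[
\mathcal C=\{x\in\mathcal B\mid |x_i|>|\xi_i|\mbox{ for all }i\in I\}
\]
is therefore open and closed in $\mathcal B$, and it contains $a$. By Lemma \ref{lem:trap}, every end point has support $I$ and $\varphi_I=0$. By Lemma \ref{lem:exist}, there is one.
\end{proof}

\begin{example}[Cubic ranking]\label{ex:cube}
For $f_i(x_i)=\frac12q_i(x_i-a_i)^2$ we get $\omega_i^*=\frac4{27}q_i|a_i|^3$. The global minimizer ranks the variables by $q_ia_i^2$ instead. For instance, let $f(x)=\frac12(x_1-4)^2+16(x_2-1)^2$ and $s=1$. The path ends at $(4,0)$ with value $16$, whereas $(0,1)$ has value $8$. \qed
\end{example}

We turn to general quadratic functions
\[
f(x)=\tfrac12(x-a)^TH(x-a),\qquad H\succ0,\qquad V=H^{-1}.
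\]
The costs of deleting one variable $i$ and of deleting all variables in $J$ are
\[
\Delta_i=\min_{x_i=0}f(x)=\frac{a_i^2}{2V_{ii}},\qquad
\Delta_J=\min_{x_J=0}f(x)=\tfrac12a_J^T(V_{JJ})^{-1}a_J.
\]
The former is the usual criterion in backward elimination and pruning, see \cite{couvreur,hassibi}.

\begin{definition}[Separation]
For $\gamma>1$, we call $I$ $\gamma$-separated if $\Delta_i>0$ and $\Delta_i\ge\gamma\Delta_J$ for all $i\in I$.
\end{definition}

In this case CCOP has a unique global minimizer. Its support is $I$, and its value is $\Delta_J$. The number $\Theta$ from \eqref{eq:theta} enters through Lemma \ref{lem:matrix}, which for $n=2$ is a form of Wielandt's inequality \cite{horn}.

\begin{lemma}[Matrix inequality]\label{lem:matrix}
Let $\Id\preceq V\preceq\kappa\Id$, $\psi_I=0$, and $d=V\psi$. Then
\[
\|d_J\|\sum_{i\in I}\frac{|d_i|}{V_{ii}}\le\Theta\,\psi^TV\psi.
\]
\end{lemma}

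\begin{proof}
Assume $\|\psi\|=1$. Put $k=\kappa-1$, $N=V-\Id$, and $m=\psi^TN\psi$, so that $\psi^TV\psi=1+m$ and $d_I=(N\psi)_I$. If $m=0$, then $d_I=0$. So let $m>0$. The Cauchy-Schwarz inequality for $N$ gives $V_{ii}\ge1+d_i^2/m$ for $i\in I$.

The function $\zeta\mapsto\sqrt\zeta/(1+\zeta)$ is maximal at $1$ and concave on $[0,1]$. Put $\zeta_i=\min\{d_i^2/m,1\}$ and define $u\ge0$ by $ku=\sum_{i\in I}\zeta_i$. Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\sum_{i\in I}\frac{|d_i|}{V_{ii}}\le\sqrt m\sum_{i\in I}\frac{\sqrt{\zeta_i}}{1+\zeta_i}\le\frac{\sqrt{smku}}{1+ku/s}.
\end{equation}
Further, $\|N\psi\|^2\le km$ and $\|d_I\|^2\ge mku$. With $\ell=k(1-u)$ and $m=\psi_J^T(N\psi)_J$, we obtain
\[
m^2\le\|(N\psi)_J\|^2\le m\ell.
\]
In particular, $\ell\ge m$ and $u<1$. Hence,
\[
\|d_J\|^2=1+2m+\|(N\psi)_J\|^2\le\frac\ell m(1+2m)+m\ell=\frac\ell m(1+m)^2.
\]
Together with \eqref{eq:jensen} and the inequality of arithmetic and geometric means, this gives
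\[
\frac{\|d_J\|}{1+m}\sum_{i\in I}\frac{|d_i|}{V_{ii}}
\le\frac{k\sqrt s\,\sqrt{u(1-u)}}{(1-u)+u(1+k/s)}
\le\frac{k\sqrt s}{2\sqrt{1+k/s}}=\Theta.\qedhere
\]
\end{proof}

\begin{theorem}[Convergence above the threshold]\label{thm:upper}
Let $H$ have condition number at most $\kappa$, and let $I$ be $\gamma$-separated with
\[
\gamma\ge\bigl(1+(1+\Theta)^{1/4}\bigr)^4.
\]
Then, for all sufficiently small $c$, the global minimizer of CCOP is the only end point.
\end{theorem}

\begin{proof}
Multiplying $H$ by a positive number does not change $\mathcal B$, and multiplying $a$ by one rescales it. In constructing a set for Lemma \ref{lem:trap}, we may thus assume
\[
\Id\preceq V\preceq\kappa\Id,\qquad \|a_J\|_M\le1,\qquad a_i^2\ge\gamma V_{ii},\ i\in I,
\]
where $M=(V_{JJ})^{-1}$ and $\|z\|_M^2=z^TMz$. Put $w=(1+\Theta)^{1/4}$ and $G=(w^2+w)^2$, so that $G-\Theta\ge2w^3$. The set
\[
\mathcal C=\left\{x\in\mathcal B\ \middle|\ \Theta\|x_J\|_M^2<G,\ \ x_i^2>GV_{ii}\mbox{ for all }i\in I\right\}
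\]
is open in $\mathcal B$ and contains $a$. In three steps we show that its points satisfy the stronger bounds
\begin{equation}\label{eq:closed}
\|x_J\|_M\le1,\qquad |x_i|\ge\left(w^2+\tfrac32w\right)\sqrt{V_{ii}},\ i\in I.
\end{equation}
Fix $x\in\mathcal C$, and write $r=a-x=V\varphi$ and $\rho=\|x_J\|_M$. Note that
\begin{equation}\label{eq:phi}
|\varphi_i|\le\frac{\Lambda}{GV_{ii}},\quad i\in I.
\end{equation}

\textbf{Step 1.} We bound $x_J$ and $\Lambda$. Define $\psi$ by $\psi_I=0$ and $\psi_J=Mx_J$, and let $d=V\psi$. Then $d_J=x_J$, $\psi^TV\psi=\rho^2$, and
\begin{equation}\label{eq:identity}
x_J^TMr_J=\psi^TV\varphi=x_J^T\varphi_J+d_I^T\varphi_I.
\end{equation}
Choose $j\in J$ with $\omega_j=\Lambda$. All terms of $x_J^T\varphi_J$ are nonnegative. Multiplying \eqref{eq:identity} by $|x_j|\le\|d_J\|$, and using \eqref{eq:phi} and Lemma \ref{lem:matrix}, we get
\begin{equation}\label{eq:key}
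|x_j|\,x_J^TMr_J\ge\Lambda\left(1-\frac{\Theta\rho^2}G\right).
\end{equation}
If $\Lambda>0$, this shows $x_J^TMr_J>0$. If $\Lambda=0$, then $\varphi_I=0$ and $x_J^T\varphi_J=0$, so \eqref{eq:identity} gives $x_J^TMr_J=0$. In both cases,
\[
\rho^2+\|r_J\|_M^2\le\|a_J\|_M^2\le1,
\]
which includes the first part of \eqref{eq:closed}. Moreover, $x_J^TMr_J\le\rho-\rho^2$ and $|x_j|\le\sqrt\kappa\,\rho$. As $\rho^2(1-\rho)\le\frac4{27}$, \eqref{eq:key} implies
\begin{equation}\label{eq:Lambda}
\frac\Lambda G\le\frac{4\sqrt\kappa}{27(G-\Theta)}.
\end{equation}

\textbf{Step 2.} We bound $r_I$. Eliminating $\varphi_J$ from $r=V\varphi$ gives
\[
r_I=V_{IJ}Mr_J+W\varphi_I,\qquad W=V_{II}-V_{IJ}MV_{JI}=(H_{II})^{-1}.
\]
Since $V_{IJ}MV_{JI}\preceq V_{II}$ and $\|r_J\|_M\le1$, the $i$-th entry of the first term is at most $\sqrt{V_{ii}}$ in modulus. Let again $k=\kappa-1$ and $N=V-\Id$. We have $0\preceq W-\Id\preceq N_{II}$, and hence
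\[
|(W\varphi_I)_i|\le|\varphi_i|+\sqrt{N_{ii}}\,\sqrt{\varphi_I^TN_{II}\varphi_I}.
\]
By \eqref{eq:phi}, $V_{ll}\ge1$, and $\sqrt{N_{ll}}\le V_{ll}/2$,
\[
\sqrt{\varphi_I^TN_{II}\varphi_I}\le\min\Bigl\{\sqrt k\,\|\varphi_I\|,\ \sum_{l\in I}\sqrt{N_{ll}}\,|\varphi_l|\Bigr\}
\le\frac\Lambda G\min\Bigl\{\sqrt{ks},\frac s2\Bigr\}.
\]
Put $X=\min\{k\sqrt s,\ s\sqrt k/2\}$. Using $N_{ii}\le\frac k\kappa V_{ii}$ and \eqref{eq:Lambda}, we arrive at
\begin{equation}\label{eq:r}
\frac{|r_i|}{\sqrt{V_{ii}}}\le1+\frac\Lambda G\left(1+\frac X{\sqrt\kappa}\right)\le1+\frac{4(\sqrt\kappa+X)}{27(G-\Theta)}.
\end{equation}

\textbf{Step 3.} We compare the constants. From $X^2s+X^2k\le\frac54k^2s^2$ it follows that $X\le\sqrt5\,\Theta$. Since $\Theta$ increases with $s$, also $2\Theta\ge k/\sqrt\kappa\ge\sqrt\kappa-1$. Thus, $\sqrt\kappa+X\le5(1+\Theta)=5w^4$, and the right-hand side of \eqref{eq:r} is at most $1+w/2$. Together with $|a_i|\ge(1+w)^2\sqrt{V_{ii}}$, this proves the second part of \eqref{eq:closed}.

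Consequently, $\mathcal C$ is the set of all balanced points with \eqref{eq:closed}, and so it is closed. By Lemmas \ref{lem:exist} and \ref{lem:trap}, end points exist, and each has support $I$ and $\varphi_I=0$. This characterizes the global minimizer.
\end{proof}

Below $\Theta$ the path can fail. Equal scores force all variables of the optimal support to yield a little. Their joint effect may push an irrelevant variable away from zero, so that it is never deleted.

\begin{theorem}[Failure below the threshold]\label{thm:lower}
Let $n>s$ and $1<\gamma<\Theta$. There is a quadratic $f$ with condition number $\kappa$ and a $\gamma$-separated set $I$ with $\Delta_J>0$ such that, for all sufficiently small $c$, every end point $x$ satisfies $f(x)\ge\gamma\Delta_J$. In particular, the global minimizer is not an end point.
\end{theorem}

\begin{proof}
It suffices to treat $n=s+1$. Further variables can be added through terms $\frac12x_l^2$, since they vanish at all balanced points.

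\textbf{Step 1.} Let $I=\{1,\dots,s\}$, $k=\kappa-1$, and
\[
V=\Id+k\,zz^T,\qquad z=\frac{(1,\dots,1,-\sqrt{s+k})^T}{\sqrt{2s+k}}.
\]
As $\|z\|=1$, the condition number is $\kappa$. For $i\in I$ we have
\[
V_{ii}=\frac{2(s+k)}{2s+k},\qquad b:=-V_{in}=\frac{k\sqrt{s+k}}{2s+k},\qquad \frac{sb}{V_{ii}}=\Theta.
\]
Put $a_i=\sqrt{\gamma V_{ii}}$ for $i\in I$, and $a_n=\sqrt{V_{nn}}$. Then $\Delta_i=\gamma/2$ and $\Delta_J=1/2$. The matrices $V$ and $H$ are invariant under permutations of $I$. So $e$ is an eigenvector, with a positive eigenvalue, of $V_{ZZ}$ and $H_{ZZ}$ for all nonempty $Z\subset I$. The last row of $r=a-x=V\varphi$ reads
\begin{equation}\label{eq:last}
a_n-x_n=a_n^2\varphi_n-b\sum_{i\in I}\varphi_i.
\end{equation}

\textbf{Step 2.} We claim that there are no $x$ and $\Lambda>0$ with
\begin{equation}\label{eq:wall}
x_I>0,\qquad x_n=a_n,\qquad \varphi_i=\Lambda/x_i^2,\ i\in I,\qquad \varphi_n\le\Lambda/a_n^2.
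\end{equation}
Otherwise, \eqref{eq:last} gives $b\sum_{i\in I}x_i^{-2}\le1$. On the other hand, $r_n=0$ implies $\varphi_I=H_{II}r_I$, and therefore $e^Tr_I>0$. So the mean of the entries of $x_I$ is less than $a_1$. By convexity, $b\sum_{i\in I}x_i^{-2}>sb/a_1^2=\Theta/\gamma>1$, a contradiction.

\textbf{Step 3.} The set $\mathcal C=\{x\in\mathcal B\mid x_I\ge0,\ x_n\ge a_n\}$ is closed and contains $a$. We show that every $x\in\mathcal C$ is an interior point relative to $\mathcal B$. Since $n=s+1$, all scores of a balanced point are equal to $\Lambda$.

(i) If $\Lambda>0$, then $x_I>0$, and $x_n>a_n$ by Step 2.

(ii) If $\Lambda=0$ and $x\ne a$, then $Z=\{i\mid x_i=0\}$ is a nonempty subset of $I$, and $\varphi$ vanishes outside $Z$. From $V_{ZZ}\varphi_Z=r_Z=a_1e$ we get $\varphi_Z>0$, and then $x_n>a_n$ by \eqref{eq:last}. Nearby balanced points still have $\varphi_Z>0$, which forces $x_Z\ge0$.

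(iii) For balanced points near $a$, \eqref{eq:last} becomes
\[
a_n-x_n=\Lambda\Bigl(\frac{a_n^2}{x_n^2}-b\sum_{i\in I}\frac1{x_i^2}\Bigr).
\]
The bracket equals $1-\Theta/\gamma<0$ at $a$, so that $x_n\ge a_n$.

By Lemma \ref{lem:trap}, every end point has $x_n\ge a_n>0$. Being feasible for CCOP, it vanishes at some $i\in I$. Hence, $f(x)\ge\Delta_i=\gamma\Delta_J$.
\end{proof}

\begin{corollary}[Separation threshold]\label{cor:threshold}
Fix $n>s$ and $\kappa\ge1$. Let $\gamma^*$ be the infimum of all $\gamma>1$ for which $\gamma$-separation implies the conclusion of Theorem \ref{thm:upper}, for every $H$ with condition number at most $\kappa$. Then
\[
\max\{\Theta,\kappa^{1/3}\}\le\gamma^*\le\bigl(1+(1+\Theta)^{1/4}\bigr)^4.
\]
In particular, $\gamma^*=\Theta+O(\Theta^{3/4}+1)$, uniformly in $n$, $s$, and $\kappa$. If only diagonal $H$ are admitted, the threshold is exactly $\kappa^{1/3}$.
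\end{corollary}

\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:lower}, only the diagonal case is left. In Example \ref{ex:cube} we have $\omega_i^*=\frac4{27}(2\Delta_i)^{3/2}q_i^{-1/2}$, and $\Delta_j\le\Delta_J$ for $j\in J$. So Theorem \ref{thm:separable} selects $I$ whenever $\gamma>\kappa^{1/3}$. For $1<\gamma<\kappa^{1/3}$, take $q=(\kappa,1,\dots,1)$ and choose $a$ such that $\Delta_1=\dots=\Delta_s=\gamma$, $\Delta_{s+1}=1$, and $\Delta_l=0$ for $l>s+1$. Then $\{1,\dots,s\}$ is $\gamma$-separated, but $\{2,\dots,s+1\}$ is selected.
\end{proof}

\begin{remark}[Sharpness for convex data]
In Theorem \ref{thm:lower} we have $v_{s-1}\ge\gamma v_s$, and $\Theta\ge\kappa\sqrt s/6$ for $2\le\kappa\le s$. In this range, the factor $\kappa\sqrt s$ in Corollary \ref{cor:gap} is thus of the right order. For $\kappa=2$ and $\gamma$ close to $\Theta$, the estimate in the proof of Corollary \ref{cor:gap} shows that $\min_{i\in I}|\bar x_i|/\rho$ grows at least like $s^{1/4}$. Hence, the exponent in \eqref{eq:radius} is optimal. \qed
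\end{remark}

\begin{remark}[Failure along local minimizers]
The failure in Theorem \ref{thm:lower} is not caused by admitting saddle points. Let $n=s+1$, $c=0$, and $\varepsilon=0$. Then $x$ extends to a feasible point of $\mathcal S(t)$ if and only if $\sum_i1/|x_i|\ge1/t$, where $1/0=\infty$. Let $x^t$ minimize $f$ under this constraint together with $x_I\ge0$ and $x_n\ge a_n$.

Suppose $x^t\ne a$. Then the first constraint is active, since otherwise we could move towards $a$. In particular, $x^t_I>0$. If $x^t_n=a_n$, the optimality conditions give \eqref{eq:wall}, where $\Lambda>0$ because $\varphi_I=H_{II}r_I\ne0$. This is impossible. So the added constraints are inactive, and $x^t$ yields a local minimizer of $\mathcal S(t)$.

The value $f(x^t)$ is bounded and monotone in $t$. It is lower semicontinuous by compactness, and upper semicontinuous since $x^t_I$ can be scaled down slightly. For every $\delta>0$ we thus find a sequence of local minimizers as in Theorem \ref{thm:convex}b) which stays away from the global minimizer. \qed
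\end{remark}

\section*{Conclusions}

For small $t$, the analysis in \cite{extended} provides KKT points of $\mathcal S(t)$ near minimizers and saddle points alike. We have studied which of them the homotopy leads to. The choice is governed by the scores $x_i^2|\partial_if(x)|$, rather than by the values of $f$. This produces a cubic ranking for separable quadratic problems and the separation threshold $\Theta$ for general ones. For fixed $\kappa>1$, the threshold grows like $\frac12(\kappa-1)\sqrt s$, although simply keeping the $s$ largest entries of $a$ in modulus finds the optimal support as soon as $\gamma>\kappa$. So the Scholtes path can miss the optimal value by an arbitrarily large factor on easy, nearly orthogonal instances.

Our bounds determine $\gamma^*$ asymptotically, but not its exact value for given $\kappa$ and $s$. For implementations with jumps they determine its order when $2\le\kappa\le s$. The worst-case approximation ratio without any separation assumption remains open.

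\end{document}
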